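\documentclass[a4paper,12pt]{article}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[left=2.5cm, right=2.5cm, top=3cm, bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\bm X}
\newcommand{\x}{\bm x}
\newcommand{\bth}{\bm \theta}
\newcommand{\Sig}{\bm \Sigma}
\newcommand{\lmin}{\underline\lambda}
\newcommand{\lmax}{\overline\lambda}
\newcommand{\beps}{\bar\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\large\textsc{Limits of Linear Regression with Dependent Data \\ without the Small-Ball Condition}}
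\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brownlees and Gu\dh mundsson (2021) show that least squares with $p$ predictors and $T$ strongly mixing observations attains the rate $p/T$ up to a logarithm. They assume $r>2$ moments, eigenvalue bounds, a density condition and a small-ball condition. We determine what is possible without the last two conditions, for $p\le T^\rho$ with $\rho<1$.
There is a critical number of predictors $p^*_T=n_T^{1-2/r}$, sharp up to a constant factor. Here $n_T=T/(\log T)^{1/r_\alpha}$ under geometric mixing with exponent $r_\alpha$, and $n_T=T^{a/(a+1)}$ under polynomial mixing of order $a>r/(r-2)$.
If $p/p^*_T\to0$, least squares has excess risk $O_P(p/T)$. If $p/p^*_T\to\infty$, no estimator that returns a linear rule is uniformly consistent, even for stationary noiseless data.
In the latter regime the minimax expected excess risk over all rules is $(p/T)^{1\wedge\gamma}$ up to logarithmic factors, with $\gamma=(r-2)/2$ in the geometric case and $\gamma=a(r-2)/(2a+r)$ in the stationary polynomial case. Truncating the least squares forecast attains this rate.
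\end{abstract}

\section{Introduction}

Consider a sample $\mathcal D=\{(Y_t,\X_t')'\}_{t=1}^T$ from a time series, with $Y_t\in\R$ and $\X_t\in\R^p$. A prediction rule is a measurable function $f:\R^p\to\R$, and its average risk is
\[
R(f)=\frac1T\sum_{t=1}^T\E\,(Y_t-f(\X_t))^2 ~.
\]
For the linear rule $\x\mapsto\bth'\x$ we write $R(\bth)$, and $\bth^*$ denotes a minimizer of $R(\bth)$. A rule $\tilde f$ estimated from $\mathcal D$ is evaluated on an independent copy of $\mathcal D$, and its excess risk is $\mathcal E(\tilde f)=R(\tilde f)-R(\bth^*)$. The empirical risk minimizer (ERM) is
\begin{equation}\label{eqn:erm}
\hat\bth\in\arg\min_{\bth\in\R^p}\frac1T\sum_{t=1}^T(Y_t-\bth'\X_t)^2 ~.
\end{equation}

\citet{BG}, henceforth BG, prove that $\mathcal E(\hat\bth)\le Cp\log(T)/T$ with probability $1-O(1/\log T)$. This is within a logarithm of the optimal rate of linear aggregation \citep{Tsybakov:2003}. Their data may be heterogeneous. They have $r>2$ moments, well-conditioned covariance matrices, and mixing coefficients $\alpha(l)\le\exp(-K_\alpha l^{r_\alpha})$. The number of predictors is of order $T^{r_p}$, with
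\begin{equation}\label{eqn:bg}
r_p<\frac{r_\alpha}{r_\alpha+1}\wedge\frac{r-2}{2} ~.
\end{equation}
BG make two further assumptions on the shape of the law of $\X_t$: domination by a spherical density, which they conjecture can be relaxed, and a small-ball condition. For a fixed stationary process with fixed $p$, neither is needed for the rate $1/T$. It is natural to ask how far the large-dimensional theory can go on moments, mixing and eigenvalues alone.

This paper answers the question with lower bounds and matching upper bounds, for $p\le T^\rho$ and any $\rho<1$. We treat the mixing rate of BG, which we call geometric as they do, and also polynomial rates. The answer involves the quantities in Table \ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & Geometric (G) & Polynomial (P)\\
\hline
Bound on $\alpha(l)$ & $\exp(-K_\alpha l^{r_\alpha})$ & $K_\alpha l^{-a}$, \ $a>r/(r-2)$\\
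Effective sample size $n_T$ & $T/(\log T)^{1/r_\alpha}$ & $T^{a/(a+1)}$\\
Critical dimension $p_T^*$ & $n_T^{1-2/r}$ & $n_T^{1-2/r}$\\
Exponent $\gamma$ & $(r-2)/2$ & $a(r-2)/(2a+r)$\\
Rate $\psi_T$ & $(p/n_T)^\gamma$ & $(p/T)^\gamma$\\
\hline
\end{tabular}
\caption{Critical dimension and rate.}\label{tab}
\end{table}

Our first result is a zero--one law for linear rules. If $p/p^*_T\to0$, both shape assumptions can be dropped and $\mathcal E(\hat\bth)=O_P(p/T)$. If $p/p_T^*\to\infty$, the worst-case excess risk of every estimator of $\bth^*$ stays bounded away from zero. This includes ridge, LASSO and robust estimators. Hence, under geometric mixing, a bound of the form obtained by BG holds without the shape assumptions if and only if
\[
r_p<1-2/r ~.
\]

Our second result concerns arbitrary, possibly nonlinear, rules. Once $p$ exceeds a constant multiple of $p^*_T$, every estimator has worst-case expected excess risk of order at least $p/T+\psi_T$. The truncated ERM attains this bound up to a logarithmic factor in the second term. For the upper bound, the data may be heterogeneous in case (G) and must be stationary in case (P). In these settings the rate $p/T$ remains attainable above $p_T^*$ when $r>4$ in case (G), and when $4/r+1/a<1$ in case (P). When the strict reverse inequalities hold, the attainable rate deteriorates by a power of $T$ as $p$ crosses $p_T^*$.

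As an example take $r=3$, $r_\alpha=1$ and $p=\lfloor T^{0.4}\rfloor$, which satisfy \eqref{eqn:bg}. With the shape assumptions, the ERM attains the rate $T^{-0.6}$ up to a logarithm. Without them no linear rule is uniformly consistent, and the best rate for any rule is $T^{-0.3}$ up to logarithms.

Three remarks place these results in the literature.
First, sufficient conditions for least squares that avoid the small-ball condition come from series estimation. For bounded, well-conditioned bases with $\|\X_t\|_2^2\le Cp$, \citet{Belloni} require $p\log p=o(T)$ with i.i.d.\ data. \citet[Lemma 2.2]{ChenChristensen} require, in our notation, $p\log p=o(n_T)$ with stationary $\beta$-mixing data. For unbounded i.i.d.\ predictors, truncation and matrix concentration lead to the exponent $1-2/r$ with an additional logarithm; see \citet{Hansen}. Our condition has no such logarithm, covers heterogeneous $\alpha$-mixing data, and is necessary for every linear estimator.

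Second, linear rules are known to fail when the predictors are unrestricted. See \citet{LecueMendelson} for the ERM and \citet{Shamir} for general estimators. \citet{Saumard} shows that the small-ball constants degenerate for several classical bases. The remedy of truncating the forecast is studied in \citet{Gyorfi}. \citet{MVZ} prove that it attains the rate $p/T$ for i.i.d.\ data with bounded $\E(Y_t^2|\X_t)$. Their leave-one-out proof uses exchangeability, and their conditional moment bound does not follow from the assumptions of BG. Like the lower bounds in this literature, and the heavy-tailed one of \citet{Tajdini}, our examples use rare events that the sample misses. What is new is the exact dimension at which such events become compatible with moment, eigenvalue and mixing bounds, and the optimal rate beyond that dimension.

Third, the bounds for dependent data in \citet{Roy} and \citet{Ziemann} assume $\beta$-mixing together with a small-ball or moment equivalence condition. Under $\alpha$-mixing there is no dimension-free coupling with independent blocks. We use instead the Hilbert space covariance inequality of \citet{MPU}. From it we derive two matrix inequalities and an $\alpha$-mixing version of the variance inequality of \citet{Viennet}.

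Section \ref{sec:asm} sets out the assumptions. Section \ref{sec:linear} treats linear rules and Section \ref{sec:all} arbitrary rules. Section \ref{sec:ext} collects additional results and Section \ref{sec:end} concludes. Proofs are given in the Appendix.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{L_r}$ for the $L_r$ norm of a random variable. For symmetric matrices, $\preceq$ is the positive semi-definite order and $A_+$ is the positive part of $A$. The matrix $A^{-1/2}$ is the generalized inverse of $A^{1/2}$.

Let $\bm Z_t=(Y_t,\X_t')'$ for $t\in\mathbb Z$, and let $\xi_t=Y_t-\X_t'\bth^*$. For two $\sigma$-algebras set $\alpha(\mathcal A,\mathcal B)=\sup|\Prob(A\cap B)-\Prob(A)\Prob(B)|$, the supremum being over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficients are $\alpha(l)=\sup_s\alpha(\sigma(\bm Z_t:t\le s),\sigma(\bm Z_t:t\ge s+l))$.

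We rely on the following covariance inequality of \citet[Lemma 2]{MPU}. Its version for bounded vectors is due to \citet{DehlingPhilipp}. For a random vector $F$ let $Q_F(u)=\inf\{v\ge0:\Prob(\|F\|_2>v)\le u\}$.

\begin{lemma}\label{lem:mpu}
There is a universal constant $K_0$ such that any square integrable random vectors $F,G$ in a Euclidean space of any dimension satisfy, with $\alpha=\alpha(\sigma(F),\sigma(G))$,
\[
|\E\langle F,G\rangle-\langle\E F,\E G\rangle|\le K_0\int_0^{\alpha}Q_F(u)Q_G(u)\,du ~.
\]
\end{lemma}

We also apply the lemma to matrices, with the Frobenius inner product. Our assumptions are as follows.

\begin{asm}[Moments]\label{asm:moments}
For some $r>2$ and $K_m\ge1$, the norms $\|Y_t\|_{L_r}$, $\|X_{i\,t}\|_{L_r}$ and $\|\xi_tX_{i\,t}\|_{L_r}$ are at most $K_m$ for all $1\le i\le p$ and $1\le t\le T$.
\end{asm}

\begin{asm}[Dependence]\label{asm:mixing}
For some $K_\alpha>0$ and all $l\ge1$, either \emph{(G)} $\alpha(l)\le\exp(-K_\alpha l^{r_\alpha})$ with $r_\alpha>0$, or \emph{(P)} $\alpha(l)\le K_\alpha l^{-a}$ with $a>r/(r-2)$.
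\end{asm}

\begin{asm}[Number of Predictors]\label{asm:p}
For some $\rho<1$, $1\le p\le T^\rho$.
\end{asm}

\begin{asm}[Eigenvalues]\label{asm:eigen}
For some $0<\lmin\le\lmax<\infty$, the matrices $\Sig_t=\E\X_t\X_t'$ satisfy $\lmin I\preceq\Sig_t\preceq\lmax I$ for $1\le t\le T$.
\end{asm}

Assumptions \ref{asm:moments}, \ref{asm:mixing}(G) and \ref{asm:eigen} are those of BG, who write $r_m$ for $r$. Assumption \ref{asm:p} is weaker than \eqref{eqn:bg}. The restriction on $a$ in (P) ensures $\sum_l\alpha(l)^{1-2/r}<\infty$, the series that appears in the variance constant of BG.

Fix one of the two cases and all the constants. Let $\mathcal P$ be the class of laws that satisfy \ref{asm:moments}, \ref{asm:mixing} and \ref{asm:eigen}, and let $\mathcal P_s$ be the strictly stationary laws in $\mathcal P$. For the lower bounds the class must not be too small, and we require
\begin{equation}\label{eqn:room}
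K_m\ge r+3 ~,\qquad \lmin\le1/4 ~,\qquad\lmax\ge3 ~.
\end{equation}
The letters $c$ and $C$ denote positive numbers that depend only on the constants in \ref{asm:moments}--\ref{asm:eigen}. The threshold implicit in ``$T$ sufficiently large'' also depends only on these constants. An estimator is a measurable function of $\mathcal D$ and may use knowledge of the constants.

Besides the quantities in Table \ref{tab}, we use a probability $\varepsilon$ and a duration $\ell$ defined by
\[
\text{(G)}\quad\varepsilon=(p/n_T)^{r/2},\ \ \ell=(\log T)^{1/r_\alpha} ~;\qquad\quad
\text{(P)}\quad\varepsilon=(p/T)^{ar/(2a+r)},\ \ \ell=\varepsilon^{-1/a} ~.
\]
In both cases
\begin{equation}\label{eqn:eps}
\varepsilon^{2/r}=p\ell/T ~,\qquad \psi_T=\varepsilon^{1-2/r} ~,\qquad \varepsilon\ge1/n_T\iff p\ge p^*_T ~.
\end{equation}
Under \ref{asm:p} we also have $T^{-r/2}\le\varepsilon\le T^{-c}$ for $T$ sufficiently large.

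\section{Linear Prediction Rules}\label{sec:linear}

\begin{thm}\label{thm:linear}
Suppose \ref{asm:p} holds and $T$ is sufficiently large. Let $\delta\in(0,1)$.
\begin{enumerate}[(i)]
\item For every law in $\mathcal P$, the ERM \eqref{eqn:erm} satisfies
\[
\Prob\left(\mathcal E(\hat\bth)\le\frac{Cp}{\delta T}\right)\ge1-\delta-C\,\frac p{p^*_T} ~.
\]
\item Suppose \eqref{eqn:room} holds and $p\ge p^*_T$. For every estimator $\tilde\bth$ there is a law in $\mathcal P_s$, with $Y_t=\X_t'\bth^*$ and $|Y_t|\le1$, under which
\[
\Prob\left(\mathcal E(\tilde\bth)\ge\frac{\delta^2}4\right)\ge1-\delta-C\left(\frac{p^*_T}p\right)^{r/(r-2)} ~.
\]
\end{enumerate}
\end{thm}

Take $\delta=1/\log T$ and $p\le p^*_T/\log T$. Then part $(i)$ gives the rate and the order of confidence of BG's Theorem 1, without the shape assumptions. Part $(ii)$ shows that no slower rate is available for linear rules once $p/p_T^*\to\infty$. Under polynomial mixing the critical exponent is the product
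\[
\frac a{a+1}\left(1-\frac2r\right) ~.
\]
This is the exact form that the trade-off between dependence, moments and dimension takes in the class $\mathcal P$.

The example behind part $(ii)$ has a rare regime, which we call a crisis, of probability $\pi$. One linear combination of the predictors moves only during crises. To have unit second moment it must then be of size $\pi^{-1/2}$. If it loads evenly on the predictors, each of them is of size $(p\pi)^{-1/2}$. Assumption \ref{asm:moments} permits this as soon as $p\ge\pi^{-(1-2/r)}$. Assumption \ref{asm:mixing} permits crises to be so clustered that a typical sample contains none when $\pi n_T$ is small. The two requirements meet at $p^*_T$.

Part $(i)$ rests on the following bound for $\hat\Sig=T^{-1}\sum_{t=1}^T\X_t\X_t'$.

\begin{prop}\label{prop:gram}
For $T$ sufficiently large and every law in $\mathcal P$, $\lambda_{\min}(\hat\Sig)\ge\lmin/8$ with probability at least $1-Cp/p^*_T$.
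\end{prop}

The proof tracks the trace of a fixed power of the centered partial sums, up to the first time it becomes large. Unlike the trace of the exponential, this quantity starts at zero, which avoids a factor $\log p$. Stopping keeps its gradient bounded in Frobenius norm, so Lemma \ref{lem:mpu} applies at every step.

\section{Arbitrary Prediction Rules}\label{sec:all}

Theorem \ref{thm:linear} leaves open whether a nonlinear rule can compete with $\bth^*$ above the critical dimension. We begin with the lower bound.

\begin{thm}\label{thm:lower}
Suppose \ref{asm:p} and \eqref{eqn:room} hold, $T$ is sufficiently large and $p\ge Cp^*_T$ for a sufficiently large $C$. Then every estimator $\tilde f$ satisfies
\[
\sup_{\mathcal P_s}\E\,\mathcal E(\tilde f)\ge c\left(\frac pT+\psi_T\right) ~.
\]
Moreover, there is a law in $\mathcal P_s$ with $Y_t=\X_t'\bth^*$ under which $\mathcal E(\tilde f)\ge c\,\psi_T$ with probability at least $1/8$.
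\end{thm}

The example now has about $p\varepsilon^{1-2/r}$ types of crises, the largest number that \ref{asm:moments} allows. Their total probability is of order $\varepsilon$ and each lasts about $\ell$ periods. By \eqref{eqn:eps} the number of types is of the same order as the number of crises in the sample, $\varepsilon T/\ell$. A fixed share of the types is therefore never observed.

For the upper bound set $\beps=\varepsilon(\log T)^{r/2}$ and $b=K_m\beps^{\,-1/r}$. The truncated ERM is
\begin{equation}\label{eqn:trunc}
\hat f(\x)=\max\{-b,\min\{b,\hat\bth'\x\}\} ~,
\end{equation}
where $\hat\bth$ is any measurable solution of \eqref{eqn:erm}.

\begin{thm}\label{thm:upper}
Suppose \ref{asm:p} holds and $T$ is sufficiently large. For every law in $\mathcal P$ in case \emph{(G)}, and every law in $\mathcal P_s$ in case \emph{(P)}, the rule \eqref{eqn:trunc} satisfies
\[
\E\,\mathcal E(\hat f)\le C\left(\frac pT+\psi_T(\log T)^{(r-2)/2}\right) ~.
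\]
\end{thm}

Consider $p\ge Cp^*_T$ and the classes covered by both theorems. If $\gamma>1$, the second term is $o(p/T)$ and the minimax rate is exactly $p/T$. No linear rule is uniformly consistent when $p/p_T^*\to\infty$, yet truncation restores the optimal rate. If $\gamma\le1$, the minimax rate is $\psi_T$ up to the factor $(\log T)^{(r-2)/2}$.

The i.i.d.\ benchmark is \citet[Theorem 1]{MVZ}. It states that truncation at level $m$ gives $\E\,\mathcal E(\hat f)\le8m^2p/(T+1)$ whenever $\E(Y_t^2|\X_t)\le m^2$. That paper also shows that in its setting the bound need not hold with high probability, because the excess risk of a nonlinear rule can be negative. Theorem \ref{thm:upper} is likewise a statement about expectations only.

We end the section with an outline of the proof. Above the critical dimension $\hat\Sig$ may be singular. We construct deterministic weights $w(\bm Z_t)\in[0,1]$ for which the weighted sample covariance matrix dominates $2/3$ of its expectation with high probability. The weights enter only the analysis. The weighted population matrix has some number $D$ of small eigenvalues. The probability of receiving a weight below one is bounded in terms of $D$. In turn, \ref{asm:moments} and \ref{asm:eigen} bound $D$ in terms of that probability. Solving this pair of inequalities produces $\psi_T$.

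\section{Additional Results}\label{sec:ext}

\paragraph{A Variance Inequality.}
For $\beta$-mixing sequences, \citet{Viennet}, building on a covariance inequality of Delyon, bounds the variance of $\sum_tf(\bm Z_t)$ by a weighted $L_2$ norm whose weight does not depend on $f$. Case (P) of Theorem \ref{thm:upper} needs such a bound under $\alpha$-mixing. We obtain it from Lemma \ref{lem:mpu} by the duality argument of the Grothendieck--Pietsch factorization theorem. We write $Pf$ for $\int f\,dP$.

\begin{prop}\label{prop:var}
Let $\{\bm Z_t\}$ be strictly stationary with marginal law $P$. For each $l\ge1$ there is a measurable function $h_l$, with $0\le h_l\le1$ and $Ph_l\le\alpha(l)$, such that
\[
\Cov(f(\bm Z_0),f(\bm Z_l))\le K_0\,P(h_lf^2)\qquad\text{for all }f\in L_2(P) ~.
\]
Consequently, for each integer $s\ge1$ there is a set $G_0$ with $P(G_0^c)\le s^{-1}\sum_{l\ge s}\alpha(l)$ such that
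\[
\Var\Big(\sum_{t=1}^mf(\bm Z_t)\Big)\le2(1+K_0)\,s\,m\,Pf^2
\]
for all $m\ge1$ and all $f\in L_2(P)$ that vanish outside $G_0$.
\end{prop}

\paragraph{The Two Shape Assumptions.}
Assumption A.5 of BG states that the law of $\Sig_t^{-1/2}\X_t$ is at most $K_Z$ times the law of a spherical vector whose marginal densities are bounded, say by $K_S$. Their small-ball assumption A.6 states that $\Prob(|\bm v'\X_t|\ge\kappa_1\|\bm v'\X_t\|_{L_2})\ge\kappa_2$ for all $\bm v$. Applying A.5 to a slab gives
\[
\Prob(|\bm v'\X_t|<\kappa_1\|\bm v'\X_t\|_{L_2})\le2K_ZK_S\kappa_1 ~.
\]
So A.5 implies A.6 with $\kappa_1=1/(4K_ZK_S)$ and $\kappa_2=1/2$. Removing the small-ball condition therefore means removing both assumptions. Our examples violate both, and they do not contradict the theorems of BG.

\section{Conclusion}\label{sec:end}

Under moment, mixing and eigenvalue conditions alone, least squares attains the rate $p/T$ below $p_T^*$, and no linear rule is uniformly consistent above it. In the latter range, nonlinear rules attain the rate $(p/T)^{1\wedge\gamma}$ up to logarithms and cannot do better. Our results leave open the logarithmic gap when $\gamma\le1$, and the upper bound for heterogeneous data under polynomial mixing. The level $b$ depends on $K_m$, $r$ and the mixing rate, and we have not studied data-driven choices of it.

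\appendix

\section{Proofs}

By \ref{asm:moments} and Minkowski's inequality,
\begin{equation}\label{eqn:norms}
\big\|\,\|\X_t\|_2^2\,\big\|_{L_{r/2}}\le K_m^2p ~,\qquad\big\|\,\|\xi_t\X_t\|_2^2\,\big\|_{L_{r/2}}\le K_m^2p ~.
\end{equation}
Let $P$ be the average of the laws of $\bm Z_1,\dots,\bm Z_T$, and let $P_T$ be the empirical measure. We denote a generic point by $(y,\x)$ and put $\xi=y-\x'\bth^*$. For a measurable function $w$ with values in $[0,1]$ define
\[
\Sig_w=P(w\,\x\x') ~,\qquad\hat\Sig_w=P_T(w\,\x\x') ~,\qquad\bm U_w=(P_T-P)(w\,\xi\,\x) ~.
\]
Lemma \ref{lem:mpu}, H\"older's inequality and \eqref{eqn:norms} give
\begin{equation}\label{eqn:U}
\E\|\bm U_w\|_2^2\le\frac{K_m^2p}T\Big(1+2K_0\sum_{l\ge1}\alpha(l)^{1-2/r}\Big)\le\frac{Cp}T ~.
\end{equation}

In the lower bounds, $\bm u_1,\dots,\bm u_p$ is an orthonormal basis of $\R^p$ whose entries are at most $\sqrt{2/p}$ in absolute value, for instance the discrete cosine basis. The variables $\zeta_{j\,t}$ are independent uniform signs. By Khintchine's inequality, each coordinate of a sum $\sum_j\zeta_{j\,t}\bm u_j$ over any set of indices has $L_r$ norm at most $\sqrt r$.

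\begin{proof}[Proof of Theorem \ref{thm:linear}]
$(i)$ The first order condition for $\bth^*$ is $P(\xi\x)=0$. On the event of Proposition \ref{prop:gram} we therefore have $\hat\bth-\bth^*=\hat\Sig^{-1}\bm U_w$ with $w\equiv1$. Hence
\[
\mathcal E(\hat\bth)\le\lmax\,\|\hat\bth-\bth^*\|_2^2\le64\,\lmax\,\lmin^{-2}\|\bm U_w\|_2^2 ~.
\]
The claim follows from \eqref{eqn:U} and Markov's inequality.

$(ii)$ Let $\pi=p^{-r/(r-2)}$, so that $\pi n_T=(p_T^*/p)^{r/(r-2)}\le1$. Take $\{J_t\}$ from Proposition \ref{prop:crisis} with $d=1$, independent of the signs. For $\sigma\in[-1,1]$ define
\[
(Y_t,\X_t)=\begin{cases}\big(\zeta_{2\,t},\ \sum_{j\ge2}\zeta_{j\,t}\bm u_j\big)&\text{if }J_t=0 ~,\\[2pt] \big(0,\ \pi^{-1/2}(\bm u_1+\sigma\bm u_2)\big)&\text{if }J_t=1 ~.\end{cases}
\]
This process is stationary and satisfies \ref{asm:mixing}. In both regimes $Y_t=\X_t'\bth^*$ with $\bth^*=\bm u_2-\sigma\bm u_1$, so $\xi_t=0$. Since $\pi^{1/r-1/2}=\sqrt p$, we have $\|X_{i\,t}\|_{L_r}\le\sqrt r+2\sqrt2$, and \ref{asm:moments} holds. In the basis $\{\bm u_j\}$,
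\[
\Sig_t=\begin{pmatrix}1&\sigma\\ \sigma&\sigma^2+1-\pi\end{pmatrix}\oplus(1-\pi)I_{p-2} ~.
\]
The first block has trace at most $3$ and determinant $1-\pi\ge3/4$. All eigenvalues thus lie in $[1/4,3]$, and \ref{asm:eigen} holds.

Draw $\sigma$ uniformly from $[-1,1]$, independently of everything else. Since $\pi\le1/n_T$, the duration $L$ in Proposition \ref{prop:crisis} is at least $cT/n_T$ in both cases. The event $J_1=\dots=J_T=0$ then has probability at least $1-C\pi n_T$. Conditionally on this event $\tilde\bth$ is independent of $\sigma$, so $|\bm u_1'\tilde\bth+\sigma|\ge\delta$ with conditional probability at least $1-\delta$. When this inequality holds,
\[
\mathcal E(\tilde\bth)\ge\tfrac14\|\tilde\bth-\bth^*\|_2^2\ge\delta^2/4 ~.
\]
The claimed probability bound holds on average over $\sigma$, and therefore for some $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gram}]
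Let $s=\lceil C_0T/n_T\rceil$, with $C_0\ge1$ large enough that $\alpha(s)\le1/n_T$, and let $n=\lfloor T/s\rfloor$. Then $cn_T\le n\le n_T$, $\alpha(s)\le1/n$ and $sn\ge T/2$. Put $\kappa=p/n^{1-2/r}$, which is of order $p/p^*_T$. We may assume that $\kappa$ is smaller than any given constant, since otherwise the claim is trivial. We divide the proof into four steps.

\textbf{1. Truncation.} Fix $i\in\{1,\dots,s\}$. For $j=1,\dots,n$ let $t_j=i+(j-1)s$ and
\[
\x_j=n^{-1/2}\X_{t_j}\one\{\|\X_{t_j}\|_2^2\le n\} ~,\qquad\Gamma_j=\E\x_j\x_j' ~,\qquad H_j=\sum_{k\le j}(\Gamma_k-\x_k\x_k') ~,
\]
with $H_0=0$. Then $\|\x_j\|_2\le1$ and $\Gamma_j\preceq(\lmax/n)I$. From \eqref{eqn:norms} and $p/n=\kappa n^{-2/r}$ we get
\begin{equation}\label{eqn:x}
\big\|\,\|\x_j\|_2^2\,\big\|_{L_{r/2}}\le K_m^2\kappa n^{-2/r} ~,\qquad\tr\Gamma_j\le C\kappa ~,\qquad\E\|\x_j\|_2^r\le C\kappa/n ~.
\end{equation}
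Also $\E\|\X_t\|_2^2\one\{\|\X_t\|_2^2>n\}\le n^{1-r/2}\E\|\X_t\|_2^r\le K_m^r\kappa^{r/2}\le\lmin/4$. It follows that $\sum_j\Gamma_j\succeq\frac34\lmin I$.

\textbf{2. A trace inequality.} Fix an even integer $q\ge r$. Let $H$ be symmetric with $\|H\|\le1$, let $0\preceq\Gamma\preceq I$ and let $\|\x\|_2\le1$. We claim that
\begin{align}
\tr(H+\Gamma-\x\x')^q&\le\tr H^q+q\tr\{H^{q-1}(\Gamma-\x\x')\}\nonumber\\
&\quad+3^q\left\{\|\Gamma\|(\tr\Gamma+\|\x\|_2^2)+\x'H^q\x+\|\x\|_2^{q+2}\right\} ~.\label{eqn:trace}
\end{align}
Expand the power into $3^q$ words in the letters $H$, $\Gamma$ and $-\x\x'$. The words with at most one letter other than $H$ give the first two terms.

Consider a word that contains $\Gamma$ and a second letter other than $H$. Bounding that second letter in trace norm and all other letters in operator norm shows that its trace is at most $\|\Gamma\|(\tr\Gamma+\|\x\|_2^2)$.

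Every remaining word has $k\ge2$ letters $-\x\x'$ and no $\Gamma$. Its trace is $\pm\prod_{m=1}^k\x'H^{a_m}\x$, with integers $a_m\ge0$ that sum to $q-k$. For $\x\neq0$ put $v=\x'H^q\x/\|\x\|_2^2$. Jensen's inequality gives $|\x'H^{a_m}\x|\le\|\x\|_2^2v^{a_m/q}$. Since $2k-2\ge k$, the trace is at most
\[
\|\x\|_2^{2k}v^{1-k/q}\le\|\x\|_2^2\,(\|\x\|_2^q)^{k/q}v^{1-k/q}\le\|\x\|_2^{q+2}+\x'H^q\x ~.
\]
This proves \eqref{eqn:trace}.

\textbf{3. Stopping.} Let $\eta=1\wedge(\lmin/4)$, and let $\tau$ be the first $j$ with $\tr H_j^q>\eta^q$, with $\tau=\infty$ if there is none. The matrix $W_j=\one\{\tau\ge j\}H_{j-1}$ depends only on observations up to time $t_j-s$, and $\tr W_j^q\le1$. Hence both $F=W_j^{q-1}$ and $F=W_j^q$ satisfy $\|F\|_F\le1$. For these two choices, Lemma \ref{lem:mpu}, H\"older's inequality and \eqref{eqn:x} give
\[
|\E\tr\{F(\x_j\x_j'-\Gamma_j)\}|\le K_0\,n^{-(1-2/r)}K_m^2\kappa n^{-2/r}=C\kappa/n ~.
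\]
Let $m_j=\E\tr H^q_{j\wedge\tau}$. The last display implies $\E\,\x_j'W_j^q\x_j\le(\lmax/n)m_{j-1}+C\kappa/n$. Apply \eqref{eqn:trace} to $(H_{j-1},\Gamma_j,\x_j)$ on the event $\{\tau\ge j\}$, take expectations and use \eqref{eqn:x}. This yields
\[
m_j\le(1+C/n)\,m_{j-1}+C\kappa/n ~,\qquad m_0=0 ~.
\]
Thus $m_n\le C\kappa$ and $\Prob(\tau\le n)\le\eta^{-q}m_n\le C\kappa$. If $\tau>n$, then $\|H_n\|\le\lmin/4$, and Step 1 gives
\begin{equation}\label{eqn:prog}
\sum_{j=1}^n\X_{t_j}\X_{t_j}'\succeq\frac{n\lmin}2I ~.
\end{equation}

\textbf{4. Averaging.} By Markov's inequality, with probability at least $1-C\kappa$ the bound \eqref{eqn:prog} holds for at least half of the $s$ values of $i$. In that case $\lambda_{\min}(\hat\Sig)\ge sn\lmin/(4T)\ge\lmin/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\pi=c_1\varepsilon$, with $c_1\in(0,1)$ chosen below, and let $d=\lfloor p\pi^{1-2/r}\rfloor$. By \eqref{eqn:eps}, $p\varepsilon^{1-2/r}\ge p/p_T^*$. So $p\ge p^*_T/c_1$ ensures $p\pi^{1-2/r}\ge1$, and then $p\pi^{1-2/r}/2\le d<p$.

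Take $\{J_t\}$ from Proposition \ref{prop:crisis}, independent of the signs. Its duration satisfies $L\ge c\ell$, with $c$ independent of $c_1$. By \eqref{eqn:eps}, the expected number of distinct nonzero values among $J_1,\dots,J_T$ is at most
\[
4\pi T/L\le Cc_1\varepsilon T/\ell=Cc_1p\,\varepsilon^{1-2/r}=Cc_1^{2/r}p\,\pi^{1-2/r} ~.
\]
We fix $c_1$ small enough that this is at most $d/2$.

Let $\bm a_j=\sqrt{d/\pi}\,\bm u_j$. For $\bm\sigma\in\{-1,1\}^d$ define
\[
(Y_t,\X_t)=\begin{cases}\big(0,\ \sum_{k>d}\zeta_{k\,t}\bm u_k\big)&\text{if }J_t=0 ~,\\[2pt] \big(\sigma_j\pi^{-1/r},\ \bm a_j\big)&\text{if }J_t=j\ge1 ~.\end{cases}
\]
Then $Y_t=\X_t'\bth^*$ with $\bth^*=\pi^{1/2-1/r}d^{-1/2}\sum_{j\le d}\sigma_j\bm u_j$. We have $\|Y_t\|_{L_r}=1$ and
\[
\|X_{i\,t}\|_{L_r}\le\sqrt r+\pi^{1/r}\sqrt{2d/(\pi p)}\le\sqrt r+\sqrt2 ~.
\]
The eigenvalues of $\Sig_t$ are $1$ and $1-\pi$. The law therefore belongs to $\mathcal P_s$.

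Let $N$ be the number of $j\le d$ with $\sigma_j\tilde f(\bm a_j)\le0$. Since $R(\bth^*)=0$,
\[
\mathcal E(\tilde f)\ge\frac\pi d\sum_{j\le d}\big(\tilde f(\bm a_j)-\sigma_j\pi^{-1/r}\big)^2\ge\pi^{1-2/r}\frac Nd ~.
\]
Draw $\bm\sigma$ uniformly. On the event that $j$ does not occur among $J_1,\dots,J_T$, the sign $\sigma_j$ is independent of the data. Hence $\E N\ge d/4$. As $N\le d$, this gives $\Prob(N\ge d/8)\ge1/8$. The same inequality then holds for some fixed $\bm\sigma$. This proves the second claim and the term $\psi_T$ in the first.

The term $p/T$ is classical. Take i.i.d.\ data with $\X_t\sim N(0,I)$ and $Y_t=\X_t'\bth+e_t$, where $e_t\sim N(0,1)$ is independent of $\X_t$ and $\bth\in\{\pm(4T)^{-1/2}\}^p$. These laws belong to $\mathcal P_s$ by \eqref{eqn:room}. Projecting $\tilde f$ on the linear functions in $L_2(N(0,I))$ does not increase its risk. Two laws whose parameters differ in one coordinate have Kullback--Leibler divergence $1/2$. Assouad's lemma \citep[Theorem 2.12]{Tsybakov:2009} gives the lower bound $cp/T$.
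\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $s=\lceil C_0\ell\rceil$. In case (G) choose $C_0$ so that $\alpha(s)\le T^{-r-2}$, and in case (P) take $C_0=1$. Let $M=c_0T/(\ell\log T)$, with $c_0\in(0,1)$ chosen in Step 2. By \eqref{eqn:eps},
\begin{equation}\label{eqn:M}
p/M=\beps^{\,2/r}/c_0 ~,\qquad b^2\beps=K_m^2\,\psi_T(\log T)^{(r-2)/2} ~,\qquad T^{-r/2}\le\beps\le1 ~.
\end{equation}
We divide the proof into four steps.

\textbf{1. The weights.} In case (G) let $G_0$ be the whole space. In case (P) take $G_0$ from Proposition \ref{prop:var}, so that $P(G_0^c)\le Cs^{-a}\le C\varepsilon$. Define
\[
S=\{|y|>b\}\cup\{\|\x\|_2^2>\lmin M/4\}\cup G_0^c ~,\qquad O=\{|y|\le b,\ |\xi|>4b\} ~,\qquad G=(S\cup O)^c ~.
\]
Markov's inequality, \eqref{eqn:norms} and \eqref{eqn:M} give $P(S)\le C\beps$. Put $\omega=P(O)$.

Proposition \ref{prop:weights}, with $\lambda=\lmin/2$, provides a weight $w$ that vanishes outside $G$ and satisfies
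\begin{equation}\label{eqn:w}
w\,\x\x'\preceq M\Sig_w ~,\qquad P(G\cap\{w<1\})\le2D/M ~.
\end{equation}
Here $D$ is the number of eigenvalues of $\Sig_w$ below $\lmin/2$. The matrix $P(\x\x')-\Sig_w$ is positive semi-definite and $P(\x\x')\succeq\lmin I$. Together with H\"older's inequality this gives
\[
D\lmin/2\le P\{(1-w)\|\x\|_2^2\}\le K_m^2\,p\,(C\beps+\omega+2D/M)^{1-2/r} ~.
\]
Hence $D/M\le C\beps^{\,2/r}(\beps+\omega+D/M)^{1-2/r}$. By Young's inequality, for every $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation}\label{eqn:D}
D/M\le\eta\,\omega+C_\eta\beps ~.
\end{equation}

\textbf{2. The weighted covariance matrix.} Let $\Omega=\{\hat\Sig_w\succeq\frac23\Sig_w\}$. We show that $\Prob(\Omega^c)\le C\beps$.

By \eqref{eqn:w}, $w\x$ always lies in the range of $\Sig_w$. We work in this subspace and set $\bm V_t=w(\bm Z_t)^{1/2}\Sig_w^{-1/2}\X_t$ and $\hat V=T^{-1}\sum_t\bm V_t\bm V_t'$. Then $\|\bm V_t\|_2^2\le M$, $\E\hat V=I$ and $\Omega=\{\hat V\succeq\frac23I\}$. Let $u=r\log T$, so that $pe^{-u}\le\beps$.

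\emph{Case (G).} Split $\{1,\dots,T\}$ into consecutive blocks $I_j$ of length $s$, the last one possibly shorter. Define
\[
N_j=\frac1{sM}\sum_{t\in I_j}\bm V_t\bm V_t' ~,\qquad B_j=\frac1{24}\Big(\frac56\E N_j-N_j\Big) ~.
\]
Since $0\preceq N_j\preceq I$, we have $\|B_j\|\le1$ and
\[
\E B_j^2\preceq\frac{2}{24^2}\{(\E N_j)^2+\E N_j^2\}\preceq\frac1{144}\E N_j=-\E B_j ~.
\]
Thus $\E e^{B_j}\preceq I+\E B_j+\E B_j^2\preceq I$. Apply Proposition \ref{prop:exp} to the odd and to the even blocks. Outside an event of probability $2pe^{-u}+CT\sqrt p\,\alpha(s)\le C\beps$,
\[
\frac56I-\hat V=\frac{24sM}T\sum_jB_j\preceq\frac{48sMu}TI\preceq\frac16I ~,
\]
provided $c_0$ is small enough.

\emph{Case (P).} Let $k=\lceil12u\rceil$. Split $\{1,\dots,T\}$ into $2k$ consecutive blocks $I_j$ with lengths between $T/(4k)$ and $T/k$. Let $N_j$ be the average of $\bm V_t\bm V_t'$ over $I_j$. By stationarity $\E N_j=I$. For a unit vector $\bm v$, apply Proposition \ref{prop:var} to each coordinate of $\bm V_t\bm V_t'\bm v$, which vanishes outside $G_0$. Summing over coordinates gives
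\[
\E\|(N_j-I)\bm v\|_2^2\le\frac{Cs}{|I_j|}\E\{\|\bm V_t\|_2^2(\bm V_t'\bm v)^2\}\le\frac{CsMk}T\le\frac1{24^2} ~,
\]
provided $c_0$ is small enough.

Let $A_j=(I-N_j)_+$. Then $0\preceq A_j\preceq I$ and $\bm v'A_j\bm v\le\|(N_j-I)\bm v\|_2$, so $\E A_j\preceq I/24$. Since $e^{A_j}\preceq I+2A_j$, the matrices $B_j=A_j-I/12$ satisfy $\E e^{B_j}\preceq I$. Apply Proposition \ref{prop:exp} to the odd and to the even blocks. Outside an event of probability $2pe^{-u}+Ck\sqrt p\,(T/k)^{-a}$,
\[
I-\hat V=\sum_j\frac{|I_j|}T(I-N_j)\preceq\frac1k\sum_jA_j\preceq\frac2k\Big(\frac k{12}+u\Big)I\preceq\frac13I ~.
\]
Finally, $\varepsilon=(p/T)^\beta$ with $\beta=(2/r+1/a)^{-1}\in(1,a)$. So $k^{1+a}\sqrt p\,T^{-a}\le\varepsilon$ for $T$ sufficiently large, and the exceptional event has probability at most $C\beps$.

\textbf{3. The noise.} Let $\Pi$ be the projection on the eigenvectors of $\Sig_w$ with eigenvalue below $\lmin/2$, and let $F=w\,\xi\,\Pi\,\Sig_w^{-1/2}\x$. Then
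\[
\|\Sig_w^{-1/2}\bm U_w\|_2^2\le(2/\lmin)\|\bm U_w\|_2^2+\|(P_T-P)F\|_2^2 ~.
\]
Since $|\xi|\le4b$ on $G$, we have $\|F\|_2^2\le16b^2M$ and $P\|F\|_2^2\le16b^2D$.

In case (P), Proposition \ref{prop:var} gives $\E\|(P_T-P)F\|_2^2\le Csb^2D/T$. In case (G) we use the Cauchy--Schwarz inequality at lags below $s$ and Lemma \ref{lem:mpu} at the other lags. This gives the same bound plus $Cb^2M\alpha(s)\le Cb^2\beps$. As $s/T\le C/M$, in both cases \eqref{eqn:U} implies
\begin{equation}\label{eqn:noise}
\E\|\Sig_w^{-1/2}\bm U_w\|_2^2\le Cp/T+Cb^2(D/M+\beps) ~.
\end{equation}

\textbf{4. The risk.} This step is a weighted form of the offset argument for least squares \citep{Liang}. Let $\bm\Delta=\hat\bth-\bth^*$. We bound the loss $(y-\hat f(\x))^2$ on each of the three sets.
\begin{itemize}
\item On $G$ we have $|y|\le b$, so truncation does not increase the loss. The loss is at most $w(\xi-\x'\bm\Delta)^2+4b^2\one\{w<1\}$.
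\item On $O$ the loss is at most $4b^2\le\xi^2/2-4b^2$.
\item On $S$ the loss is at most $2y^2+2b^2$. By H\"older's inequality its integral over $S$ is at most $Cb^2\beps$.
\end{itemize}
With $\Lambda=b^2(8D/M+C\beps-4\omega)$ we obtain
\begin{equation}\label{eqn:pop}
R(\hat f)\le P\{w(\xi-\x'\bm\Delta)^2\}+\tfrac12P(\one_O\xi^2)+\Lambda ~.
\end{equation}

The normal equations give $P_T\xi^2=P_T\{(\xi-\x'\bm\Delta)^2+(\x'\bm\Delta)^2\}$. The integrand on the right is at least $\xi^2/2$, and $w+\one_O\le1$. Hence
\begin{equation}\label{eqn:emp}
0\le P_T\xi^2-P_T\big[w\{(\xi-\x'\bm\Delta)^2+(\x'\bm\Delta)^2\}\big]-\tfrac12P_T(\one_O\xi^2) ~.
\end{equation}
Let $g=w+\frac12\one_O$ and $W=P(g\xi^2)+P_T\{(1-g)\xi^2\}$. Then $W\ge0$ and $\E W=R(\bth^*)$. Adding \eqref{eqn:pop} and \eqref{eqn:emp} yields
\[
R(\hat f)\le W+2\bm\Delta'\bm U_w+\bm\Delta'(\Sig_w-2\hat\Sig_w)\bm\Delta+\Lambda ~.
\]

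The vector $\bm U_w$ lies in the range of $\Sig_w$. On $\Omega$, the two middle terms therefore sum to at most
\[
2\bm\Delta'\bm U_w-\tfrac13\bm\Delta'\Sig_w\bm\Delta\le3\|\Sig_w^{-1/2}\bm U_w\|_2^2 ~.
\]
On $\Omega^c$ we use $R(\hat f)\le2K_m^2+2b^2\le4b^2$ and $\Lambda\ge-4b^2$. So for every sample
\[
R(\hat f)\le W+3\|\Sig_w^{-1/2}\bm U_w\|_2^2+\Lambda+8b^2\one_{\Omega^c} ~.
\]
Taking expectations and using Step 2 and \eqref{eqn:noise}, we get
\[
\E\,\mathcal E(\hat f)\le Cp/T+b^2\,(C_1D/M+C\beps-4\omega)
\]
for a constant $C_1$. Apply \eqref{eqn:D} with $\eta=4/C_1$. The terms in $\omega$ cancel, and the claim follows from \eqref{eqn:M}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
The set $\mathcal H=\{h\in L_\infty(P):0\le h\le1,\ Ph\le\alpha(l)\}$ is convex and weak$^*$ compact. For $f\in L_2(P)$ the function
\[
\phi_f(h)=\Cov(f(\bm Z_0),f(\bm Z_l))-K_0P(hf^2)
\]
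is affine and weak$^*$ continuous on $\mathcal H$.

Take $f_1,\dots,f_N\in L_2(P)$ and a probability vector $\bm\mu$, and put $F=(\sqrt{\mu_i}f_i)_{i\le N}$. By Lemma \ref{lem:mpu},
\[
\sum_i\mu_i\Cov(f_i(\bm Z_0),f_i(\bm Z_l))\le K_0\int_0^{\alpha(l)}Q_{F(\bm Z_0)}(u)^2\,du=K_0\max_{h\in\mathcal H}P(h\|F\|_2^2) ~.
\]
The equality is attained by placing $h$ on the largest values of $\|F\|_2$. Thus $\max_{\bm\mu}\min_{h}\sum_i\mu_i\phi_{f_i}(h)\le0$. By the minimax theorem, some $h\in\mathcal H$ satisfies $\phi_{f_i}(h)\le0$ for all $i$. The closed sets $\{h\in\mathcal H:\phi_f(h)\le0\}$ therefore have the finite intersection property. By compactness they have a common point $h_l$.

Let $G_0=\{\sum_{l\ge s}h_l\le s\}$. Markov's inequality gives the bound on $P(G_0^c)$. If $f$ vanishes outside $G_0$, then
\[
\frac1m\Var\Big(\sum_{t=1}^mf(\bm Z_t)\Big)\le2s\,Pf^2+2K_0\,P\Big(f^2\sum_{l\ge s}h_l\Big)\le2(1+K_0)\,s\,Pf^2 ~.\qedhere
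\]
\end{proof}

\section{Auxiliary Results}
\setcounter{prop}{0}
\renewcommand\theprop{\thesection.\arabic{prop}}

\begin{prop}\label{prop:crisis}
Fix $c'>0$ and let $T$ be sufficiently large. Let $d\ge1$ and $T^{-r/(r-2)}\le\pi\le T^{-c'}$. Put $L=\lceil(c'\log T/(2K_\alpha))^{1/r_\alpha}\rceil$ in case \emph{(G)} and $L=\lceil(K_\alpha/(2\pi))^{1/a}\rceil$ in case \emph{(P)}. There is a stationary sequence $\{J_t\}$ with values in $\{0,\dots,d\}$ such that:
\begin{enumerate}[(i)]
\item $\Prob(J_t=j)=\pi/d$ for $j=1,\dots,d$;
\item the expected number of distinct nonzero values among $J_1,\dots,J_T$ is at most $4\pi T/L$;
\item if $\{\bm\zeta_t\}$ is i.i.d.\ and independent of $\{J_t\}$, then $\{(J_t,\bm\zeta_t)\}$ satisfies \ref{asm:mixing}.
\end{enumerate}
\end{prop}

\begin{proof}
For $T$ sufficiently large we have $\pi\le1/4$ and $L\le T$. In case (P) the latter uses $a>r/(r-2)$. Define $\nu$ by $(1-\nu)^L=1-\pi$, so that $\nu L\le-\log(1-\pi)\le2\pi$. Let $\{E_t\}_{t\in\mathbb Z}$ be i.i.d., equal to $0$ with probability $1-\nu$ and otherwise uniform on $\{1,\dots,d\}$. Let $J_t$ be the most recent nonzero value among $E_{t-L+1},\dots,E_t$, or $0$ if there is none.

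Property $(i)$ is immediate. The expectation in $(ii)$ is at most $\nu(T+L-1)\le4\pi T/L$.

For $(iii)$, note first that $\alpha(l)=0$ for $l\ge L$. Next, replace $E_t$ by $0$ for all $t\le0$ in the definition of $\{J_t\}_{t\ge1}$. The modified future is independent of the past up to time $0$. It differs from the true future with probability at most $\pi$. Hence $\alpha(l)\le2\pi$ for all $l\ge1$. For $l<L$ we have $\exp(-K_\alpha l^{r_\alpha})\ge T^{-c'/2}\ge2\pi$ in case (G), and $K_\alpha l^{-a}\ge2\pi$ in case (P).
\end{proof}

The next result adapts the leverage score reweighting of \citet{Cohen}. In our version the number of small eigenvalues takes the place of the dimension.

\begin{prop}\label{prop:weights}
Let $M,\lambda>0$, and let $G$ be a measurable set on which $\|\x\|_2^2\le\lambda M/2$. There is a measurable $w$, with values in $[0,1]$ and vanishing outside $G$, such that $w\,\x\x'\preceq M\Sig_w$ everywhere and $P(G\cap\{w<1\})\le2D/M$. Here $D$ is the number of eigenvalues of $\Sig_w$ below $\lambda$.
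\end{prop}

\begin{proof}
For $\mu>0$ define $w^0=\one_G$ and
\[
w^{i+1}=\one_G\min\left\{1,\ \frac M{\x'(\Sig_{w^i}+\mu I)^{-1}\x}\right\} ~,
\]
with $M/0=\infty$. The right side is nondecreasing in $w^i$ and in $\mu$, and $w^1\le w^0$. So $w^i$ decreases to a limit $w_\mu$, which is nondecreasing in $\mu$. By dominated convergence $w_\mu$ is a fixed point of the recursion. Hence
\begin{equation}\label{eqn:fix}
w_\mu\,\x'(\Sig_{w_\mu}+\mu I)^{-1}\x\le M ~,\quad\text{with equality on }G\cap\{w_\mu<1\} ~.
\end{equation}
Let $\Pi_\mu$ be the projection on the eigenvectors of $\Sig_{w_\mu}$ with eigenvalue below $\lambda$. On $G$, the other eigenvectors contribute at most $\|\x\|_2^2/\lambda\le M/2$ to the left side of \eqref{eqn:fix}. Integrating the remaining part gives
\[
\frac M2P(G\cap\{w_\mu<1\})\le\tr\{\Pi_\mu(\Sig_{w_\mu}+\mu I)^{-1}\Sig_{w_\mu}\}\le\tr\Pi_\mu ~.
\]

Let $w=\lim_{\mu\downarrow0}w_\mu$. Since $\Sig_{w_\mu}\succeq\Sig_w$, we have $\tr\Pi_\mu\le D$. The sets $\{w_\mu<1\}$ increase to $\{w<1\}$ as $\mu\downarrow0$, which proves the second claim. The inequality in \eqref{eqn:fix} is equivalent to $w_\mu\x\x'\preceq M(\Sig_{w_\mu}+\mu I)$. Letting $\mu\downarrow0$ proves the first claim.
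\end{proof}

The last result combines the Golden--Thompson argument of \citet{AhlswedeWinter} with stopping and Lemma \ref{lem:mpu}.

\begin{prop}\label{prop:exp}
Let $B_1,\dots,B_k$ be random symmetric matrices of a common order at most $p$, with $B_j\preceq I$ and $\E e^{B_j}\preceq I$. Suppose $\alpha(\sigma(B_1,\dots,B_{j-1}),\sigma(B_j))\le\alpha$ for all $j$. Then, for $u>0$,
\[
\Prob\Big(\lambda_{\max}\Big(\sum_{j=1}^kB_j\Big)>u\Big)\le pe^{-u}+3K_0k\sqrt p\,\alpha ~.
\]
\end{prop}

\begin{proof}
We may assume $p\le e^u$. Let $H_j=\sum_{i\le j}B_i$ and $\Phi_j=\tr e^{H_j}$, so that $\Phi_0\le p$. Let $\tau$ be the first $j$ with $\Phi_j>e^u$, and let $W_j=\one\{\tau\ge j\}e^{H_{j-1}}$. Then $\|W_j\|_F\le\tr W_j\le e^u$ and $\|e^{B_j}\|_F\le3\sqrt p$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ and Lemma \ref{lem:mpu} give
\[
\E\,\one\{\tau\ge j\}\Phi_j\le\E\tr(W_je^{B_j})\le\tr(\E W_j\,\E e^{B_j})+3K_0\alpha e^u\sqrt p ~.
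\]
The first term on the right is at most $\E\tr W_j=\E\,\one\{\tau\ge j\}\Phi_{j-1}$. Summing over $j$ yields
\[
e^u\,\Prob(\tau\le k)\le\E\,\Phi_{\tau\wedge k}\le p+3K_0k\alpha e^u\sqrt p ~.
\]
The claim follows because $\lambda_{\max}(H_k)>u$ implies $\tau\le k$.
\end{proof}

\end{document}
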